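\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}

\title[Limit solutions with L\'evy inputs]{Limit solutions for control systems with L\'evy inputs: the critical regularity of the vector fields}
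\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Cauchy problem
$$\dot x=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad x(0)=\bar x,$$
where the impulsive input $u$ is a L\'evy process with bounded jumps and no Gaussian part, $v$ is a deterministic measurable control, and the vector fields are bounded and Lipschitz. Neither commutativity nor ellipticity is assumed. Suppose that $u$ has $m\ge2$ independent components with common characteristic exponent $\psi$, and let $\gamma_*$ be the infimum of the $\gamma\ge0$ such that
$$|\psi(\xi)|=O\Big(\xi^{1+\gamma}\sqrt{1+\re\psi(\xi)}\Big)\quad\text{as }\xi\to+\infty.$$
We prove that: i) for $g_\alpha\in C^{1,\gamma}$ with $\gamma>\gamma_*$, the graph completion solutions of the truncated inputs converge to a simple limit solution, which is the unique solution of Marcus' equation and is locally H\"older continuous in $\bar x$ with every exponent less than one; ii) for $0\le\gamma<\gamma_*$ there are $C^{1,\gamma}$ fields for which no H\"older dependence holds.

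The conclusions of i) hold for merely Lipschitz fields, with no independence assumption, if the jumps are of stable type, or are symmetric with Blumenthal--Getoor index less than two. On the other hand, for each $\gamma<1$ uniqueness fails for some L\'evy input and some $C^{1,\gamma}$ fields. When our sufficient conditions hold and the fields commute, almost every input has only one limit solution.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Limit solutions and L\'evy inputs}

The control system
\begin{align}
\label{E}\tag{E}\dot x&=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad t\in[0,T],\\
\label{IC}\tag{IC}x(0)&=\bar x\in\R^n,
\end{align}
has a classical meaning when $u$ is absolutely continuous. For rougher inputs, Aronna and Rampazzo \cite{AR} introduced the following notion. As in \cite{MS2}, we keep the initial value of the input fixed.

\begin{definition}\label{deflimit}
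Let $u:[0,T]\to\R^m$ be bounded and measurable. A map $x$ is a \emph{limit solution} of \eqref{E}-\eqref{IC} if for each $\tau\in[0,T]$ there are absolutely continuous inputs $u_k$, with $u_k(0)=u(0)$ and with Carath\'eodory solutions $x_k$, such that $(x_k,u_k)$ is uniformly bounded and converges to $(x,u)$ both in $L^1$ and at the time $\tau$. The limit solution is \emph{simple} if one sequence serves for all $\tau$.
\end{definition}

The theory in \cite{AR} covers commuting differentiable fields, and inputs of bounded variation. In the second case it recovers the graph completion solutions of \cite{BR}. Two of the problems left open in \cite[Section 6]{AR} are inputs of unbounded variation for noncommuting fields, and fields that are only Lipschitz continuous. Motta and Sartori \cite{MS1} treated inputs whose variation becomes infinite at the final time.

Here we face both difficulties together, for the paths of a L\'evy process without Gaussian part. Such a path may jump at a dense set of times and have infinite variation on every interval. There is a natural candidate for the output: discard the jumps of size at most $\eps$, bridge the other jumps by segments, and let $\eps\to0$. Formally the limit solves the canonical equation of Marcus \cite{Mar}. We ask how regular the $g_\alpha$ must be for this to be a well-posed problem. Two sufficient conditions are known.
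\begin{itemize}
\item[(i)] Stochastic calculus applies when $g_\alpha$ and $Dg_\alpha\,g_{\alpha'}$ are Lipschitz, so essentially for $C^{1,1}$ fields. This is due to Kurtz, Pardoux and Protter \cite[Theorem 3.2]{KPP}. See \cite{PT} for recent approximation results.
\item[(ii)] The pathwise theory \cite{Lyo,Wil,CF} applies to $C^{1,\gamma}$ fields, $\gamma>0$, when $1+\gamma$ exceeds the Blumenthal--Getoor index $\beta\in[0,2]$, which governs the $p$-variation of $u$ \cite{BG}. For arbitrary paths of finite $p$-variation the exponent cannot be lowered \cite{Dav}.
\end{itemize}
Results on regularization by noise, such as \cite{Pri}, need the input to act in every direction of the state space. This is seldom true of a control system.

It turns out that the variation of the input is not the decisive quantity. For a scalar L\'evy process with characteristic exponent $\psi$, set
\begin{equation}\label{gammastar}
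\gamma_*:=\inf\Big\{\gamma\ge0:\ \sup_{\xi\ge1}\frac{|\psi(\xi)|}{\xi^{1+\gamma}\sqrt{1+\re\psi(\xi)}}<\infty\Big\}.
\end{equation}
One always has $\gamma_*\le(\beta-1)^+$. For bounded fields and bounded jumps, we prove the following.
\begin{itemize}
\item[a)] \emph{(Critical regularity)} Let $u$ have $m\ge2$ independent components with exponent $\psi$. If $\gamma>\gamma_*$, then existence, uniqueness and H\"older dependence on $\bar x$ hold for all $C^{1,\gamma}$ fields. If $\gamma<\gamma_*$, H\"older dependence fails for some $C^{1,\gamma}$ fields (Theorem \ref{critical}).
\item[b)] \emph{(Lipschitz fields)} No differentiability is needed if the jumps are of stable type, however skewed, or if they are symmetric and $\beta<2$. The components of $u$ may then be dependent (Corollary \ref{lipcor}).
\item[c)] \emph{(Nonuniqueness)} For each $\beta\in]1,2[$ there is a L\'evy input of index $\beta$ for which uniqueness fails, with fields that are $C^{1,\gamma}$ for all $\gamma<\beta-1$ (Theorem \ref{nonunique}). So the exponents in (i) and (ii) cannot be improved for all L\'evy inputs at once.
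\item[d)] \emph{(Commutative case)} If the fields in the positive statements of a) and b) commute, then for almost every input all the approximations allowed in Definition \ref{deflimit} have the same limit (Theorem \ref{commutative}).
\end{itemize}

The main step is a Sobolev bound for the flow of graph completion solutions in which the variation of the input does not appear. It comes from an $L^2$ estimate for the averaged action of the flow on tensor fields. Several ingredients are borrowed. Absorbing a first order perturbation into a Dirichlet form is the method of Davies \cite{Dvs}, used for jump processes in \cite{CKS} and related to the variance bounds of \cite{KV}. The frequency decomposition of an operator along a unitary group goes back to Arveson \cite{Arv}, and its dyadic use is in the spirit of Peller \cite{Pel}. Deducing uniqueness from a H\"older flow is an argument of van Kampen type; see \cite{Sha} and \cite[Section 5.1]{Gal}. The example in c) is inspired by the deterministic ones of Davie \cite{Dav}. To our knowledge, the index \eqref{gammastar} and the estimate that produces it (Lemma \ref{keylemma}) are new in this context.

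Section \ref{secmain} presents an example that explains \eqref{gammastar} and then states the main theorems. Section \ref{seccomm} derives the consequence for commuting fields. The Sobolev bound is proved in Section \ref{secBV}, and the remaining proofs are in Section \ref{secproofs}. Section \ref{secend} lists what is left undecided.

\subsection{Some notation}

We denote by $\Lip^1$ the class of bounded Lipschitz vector fields. For $\gamma\in]0,1]$, $\Lip^{1+\gamma}$ consists of those fields in $\Lip^1$ that have a globally $\gamma$-H\"older derivative. For $z\in\R^m$ we write $z\cdot g=\sum_\alpha z_\alpha g_\alpha$, and $\Phi_z$ is the time-one map of this field. We set
$$\sigma(x,z):=\Phi_z(x)-x,\qquad \rho(x,z):=\Phi_z(x)-x-z\cdot g(x).$$
For $g_\alpha\in\Lip^1$ and $|z|\le1$, Gronwall's lemma gives
\begin{equation}\label{basic}
|\sigma|\le C|z|,\qquad|\rho|\le C|z|^2,\qquad \Lip(\sigma(\cdot,z))+\Lip(\rho(\cdot,z))\le C|z|.
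\end{equation}
The norm of $L^p(\Omega,\PP)$ is $\|\cdot\|_p$. Positive constants $C,c$ may change from line to line. They never depend on the approximation parameters $\eps,\delta,\eta$.

\subsection{Structural hypotheses}

The following assumptions are always in force.
\begin{itemize}
\item[(i)] The control $v$ is a fixed, nonrandom Borel map. The drift $f$ is bounded, Borel, and Lipschitz in $(x,u)$ uniformly in $(t,v)$.
\item[(ii)] The fields $g_1,\dots,g_m$ belong to $\Lip^1$.
\item[(iii)] On a filtered space $(\Omega,\F,(\F_t),\PP)$ satisfying the usual conditions,
$$u(t)=bt+\int_0^t\!\!\int z\,\tilde N(ds,dz).$$
Here $b\in\R^m$, and $\tilde N$ is a compensated $(\F_t)$-Poisson measure with intensity $dt\,\nu(dz)$. The measure $\nu$ is carried by $\{0<|z|\le1\}$, and $\int|z|^2\nu(dz)<\infty$.
\end{itemize}
The Blumenthal--Getoor index is $\beta:=\inf\{p>0:\int|z|^p\nu(dz)<\infty\}$. Adding $u$ to the state preserves the regularity of the fields, and their commutativity if they commute. We therefore write $f=f(t,x)$ from now on.

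We use Kunita's inequality \cite[Theorem 4.4.23]{App} in the following form. If $p\ge2$ and $H$ is predictable with $|H(t,z)|\le|z|h(t)$, then
\begin{equation}\label{kunita}
\E\sup_{t\le T}\Big|\int_0^t\!\!\int H\,d\tilde N\Big|^p\le C\,\E\int_0^Th^p\,dt .
\end{equation}

\subsubsection{Nonresonance}
Let $\mu$ be a measure on $[-1,1]\setminus\{0\}$ with $\int r^2\mu(dr)<\infty$. For $\xi\in\R$ and integers $k\ge1$, set
$$A(\xi):=\int(1-\cos\xi r)\,\mu(dr),\qquad A_k:=\min_{2^{k-1}\le|\xi|\le2^{k+1}}A(\xi),$$
$$c_k:=\int_{|r|>2^{-k}}r\,\mu(dr),\qquad\kappa_k(\mu):=\frac{|c_k|}{\sqrt{1+A_k}},\qquad K_\gamma(\mu):=\sum_{k\ge1}2^{-k\gamma}\kappa_k(\mu).$$
A \emph{decomposition of $\nu$ along lines} consists of a finite measure $\Lambda$ on the unit sphere of $\R^m$ and a measurable family $(\mu_\theta)$ of such measures, satisfying
$$\nu(S)=\int\mu_\theta(\{r:r\theta\in S\})\,\Lambda(d\theta)\ \text{ for Borel }S,\qquad\sup_\theta\int r^2\mu_\theta(dr)<\infty.$$
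One always exists: disintegrate $|z|^2\nu(dz)$ with respect to $z/|z|$.

\medskip
\noindent{\bf Hypothesis (NR$_\gamma$)}, for $\gamma\in[0,1]$. Some decomposition of $\nu$ along lines satisfies $\int K_\gamma(\mu_\theta)^2\Lambda(d\theta)<\infty$. If $\gamma=0$, we also require $\beta<2$.

\section{Canonical limit solutions}\label{secmain}

For $\eps\in]0,1]$, the \emph{truncated input} is
$$u^\eps(t):=b^\eps t+\sum_{s\le t,\ |\Delta u(s)|>\eps}\Delta u(s),\qquad b^\eps:=b-\int_{|z|>\eps}z\,\nu(dz).$$
It has bounded variation. Let $x^\eps$ be the solution associated with its rectilinear graph completion. Thus $x^\eps$ is right-continuous, solves $\dot x=f+b^\eps\cdot g$ between the jumps of $u^\eps$, and moves from $x$ to $\Phi_z(x)$ when $u^\eps$ jumps by $z$.

\begin{definition}[\cite{Mar,KPP}]
A \emph{canonical solution} of \eqref{E}-\eqref{IC} is an adapted c\`adl\`ag process $x$ such that
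$$x(t)=\bar x+\int_0^tf(s,x(s))\,ds+\sum_\alpha\int_0^tg_\alpha(x(s-))\,du_\alpha(s)+\sum_{s\le t}\rho(x(s-),\Delta u(s)).$$
\end{definition}

By \eqref{basic}, this makes sense for Lipschitz fields. Set $f_0:=f+b\cdot g$ and $R(x):=\int\rho(x,z)\,\nu(dz)$. The equation then reads
\begin{equation}\label{ito}
x(t)=\bar x+\int_0^t\big(f_0(s,x(s))+R(x(s))\big)ds+\int_0^t\!\!\int\sigma(x(s-),z)\,\tilde N(ds,dz).
\end{equation}
The process $x^\eps$ solves the same equation with both $z$-integrals restricted to $|z|>\eps$. The difficulty is that $R$ need not be Lipschitz.

\subsection{An example}

Fix $\vartheta\in C_c^\infty(]-2,2[)$ with $\vartheta(y)=y$ for $|y|\le1$ and $\vartheta\ge0$ on $[0,2[$. Let $(\Xi_\tau)_{\tau\in\R}$ be the flow of $\dot y=\vartheta(y)$.

\begin{example}\label{example}
Let $u_1,u_2$ be independent, each with drift $b\in\R$ and L\'evy measure $\mu$. Then $\E e^{i\xi u_\alpha(t)}=e^{-t\psi(\xi)}$, where
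\begin{equation}\label{psi}
\psi(\xi)=-ib\xi+\int(1-e^{i\xi r}+i\xi r)\,\mu(dr),\qquad\re\psi=A.
\end{equation}
Given $\xi>0$ and a smooth function $a$, consider
$$\dot x_1=\dot u_1-\dot u_2,\qquad\dot y=a(t)\cos(\xi x_1)\,\vartheta(y)\,\dot u_1,$$
where $t$ is regarded as a further state variable. The fields are smooth, so the canonical solution is unique. The two inputs never jump together. Hence It\^o's formula shows that $x_1=x_1(0)+u_1-u_2$ and
\begin{equation}\label{exy}
y(t)=\Xi_{\int_s^ta\,dI}\big(y(s)\big),\qquad s\le t,
\end{equation}
where $I$ is the canonical solution of $\dot I=\cos(\xi x_1)\dot u_1$, $I(0)=0$.

A jump $r$ of $u_1$ changes $I$ by $\int_0^r\cos(\xi(x_1+\tau))\,d\tau$. So \eqref{ito} and \eqref{psi} give
\begin{equation}\label{exI}
I(t)=M(t)+\int_0^t\re\Big(\frac{i\psi(\xi)}{\xi}\,e^{i\xi x_1(s)}\Big)ds,
\end{equation}
where $M$ is a martingale with $\E M(T)^2\le T\int r^2\mu(dr)$, whatever $\xi$ is.

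Jumps that are multiples of $2\pi/\xi$ do not move $I$, while the drift that compensates them does. This imbalance keeps its sign as long as the phase $\xi x_1$ stays coherent, that is, for a time of order $1/A(\xi)$. We shall see that the integral in \eqref{exI} has size $|\psi(\xi)|/(\xi\sqrt{1+A(\xi)})$. Since a $C^{1,\gamma}$ bound allows the amplitude $a=\xi^{-\gamma}$, one is led to \eqref{gammastar}.
\end{example}

\subsection{Existence, uniqueness and dependence on the data}

\begin{theorem}\label{main}
Let $\gamma\in[0,1]$. Assume that $g_1,\dots,g_m\in\Lip^{1+\gamma}$ and that Hypothesis {\rm(NR$_\gamma$)} holds. Then, for every $\bar x\in\R^n$:
\begin{itemize}
\item[(i)] there is a canonical solution $x$, unique up to indistinguishability, and it is adapted to the augmented filtration of $u$;
\item[(ii)] the graph completion solutions converge to $x$, and for some $C,c>0$
$$\Big\|\sup_{t\le T}|x^\eps(t)-x(t)|\Big\|_2\le C\Big(\int_{|z|\le\eps}|z|^2\nu(dz)\Big)^c;$$
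\item[(iii)] almost surely, $x$ is a simple limit solution of \eqref{E}-\eqref{IC}.
\end{itemize}
The same holds from any initial time $s$. Moreover:
\begin{itemize}
\item[(iv)] the canonical solutions $X_{s,t}(y)$ issuing from $y$ at time $s$ can be chosen so that, for every $q\in]0,1[$, $p<\infty$ and ball $\BB$,
$$\sup_{s\le T}\ \Big\|\sup_{t\in[s,T]}\ \sup_{y\ne y'\in\BB}\frac{|X_{s,t}(y)-X_{s,t}(y')|}{|y-y'|^q}\Big\|_p<\infty .$$
\end{itemize}
\end{theorem}

The proof is given in Section \ref{secproofs}. We say that $\nu$ is \emph{of stable type} if it has a decomposition along lines with $\mu_\theta(dr)=w_\theta(r)\,r^{-1-\beta}\,dr$ on $]0,1]$, where $0<\beta<2$ and $w$ lies between two positive constants. This describes the small jumps of every non-Gaussian stable process, with an arbitrary spectral measure.

\begin{corollary}\label{lipcor}
The conclusions of Theorem \ref{main} hold in each of these cases:
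\begin{itemize}
\item[(A)] $g_\alpha\in\Lip^1$ and $\nu$ is of stable type;
\item[(B)] $g_\alpha\in\Lip^1$, $\nu$ is symmetric and $\beta<2$;
\item[(C)] $g_\alpha\in\Lip^{1+\gamma}$ for some $\gamma>0$ and $\nu$ is symmetric.
\end{itemize}
\end{corollary}

\begin{proof}
In case (A), $A_k\ge c2^{k\beta}$ and $|c_k|\le Ck2^{k(\beta-1)^+}$. So $\kappa_k(\mu_\theta)$ decays exponentially, uniformly in $\theta$. If $\nu$ is symmetric, replacing each $\mu_\theta$ by its even part gives another decomposition of $\nu$, and for this one all the $c_k$ vanish.
\end{proof}

\begin{remark}
If $\gamma>0$ and $\int|z|^{1+\gamma}\nu(dz)<\infty$, then (NR$_\gamma$) holds. Indeed $K_\gamma(\mu)\le C\int|r|^{1+\gamma}\mu(dr)$, and it suffices to disintegrate $|z|^{1+\gamma}\nu(dz)$. Thus Theorem \ref{main} includes the known ranges $\gamma=1$ and $\gamma>(\beta-1)^+$.
\end{remark}

\subsection{The critical regularity}

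\begin{theorem}\label{critical}
Let $u$ have $m\ge2$ independent components with the same exponent $\psi$, and let $\gamma_*$ be given by \eqref{gammastar}.
\begin{itemize}
\item[(i)] If $\gamma_*<\gamma\le1$, the conclusions of Theorem \ref{main} hold in every dimension $n$, for all $g_1,\dots,g_m\in\Lip^{1+\gamma}$.
\item[(ii)] If $0\le\gamma<\gamma_*$, there are fields $g_1,\dots,g_m\in\Lip^{1+\gamma}$ on $\R^2$, constants $c,L>0$, and points $y_k\ne y_k'$ tending to the origin, with the following property. For $f=0$ the canonical solutions issuing from these points are unique, and
$$\PP\Big(|X_{0,T}(y_k)-X_{0,T}(y_k')|\ge\big|\log|y_k-y_k'|\big|^{-L}\Big)\ge c\qquad\text{for all }k.$$
In particular, no H\"older dependence on the initial point holds near the origin, even in probability.
\end{itemize}
\end{theorem}

For suitable inputs, the instability below the threshold becomes a loss of uniqueness.

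\begin{theorem}\label{nonunique}
Let $\beta\in]1,2[$. There is an input of index $\beta$, with two independent identically distributed components and $\gamma_*=\beta-1$, for which the following holds. There exist on $\R^3$ a constant drift $f$ and fields $g_1,g_2$, lying in $\Lip^{1+\gamma}$ for every $\gamma\in[0,\beta-1[$, such that two canonical solutions with different laws issue from the origin. Both are adapted to the augmented filtration of $u$.
\end{theorem}

Symmetrizing the L\'evy measure of this input leaves the sizes and rates of its jumps unchanged. By Corollary \ref{lipcor}, it restores uniqueness for all fields in $\Lip^1$.

\section{The commutative case}\label{seccomm}

We say that the fields \emph{commute} if $\Phi_z\circ\Phi_{z'}=\Phi_{z+z'}$ for all $z,z'$. For Lipschitz fields this is equivalent to the vanishing of the brackets almost everywhere \cite{RS}. The uniqueness proof in \cite{ARnote} straightens the fields and uses the Lipschitz continuity of the transformed drift. That property is not available for Lipschitz fields. Theorem \ref{main} replaces it, for almost every input.

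\begin{theorem}\label{commutative}
Under the assumptions of Theorem \ref{main}, let the fields commute. Then the following holds almost surely. Let $\bar x\in\R^n$, and let $(u_k)$ be any uniformly bounded sequence of absolutely continuous inputs with $u_k(0)=0$ and $u_k\to u$ in $L^1$. Then the Carath\'eodory solutions $x_k$ converge to $X_{0,\cdot}(\bar x)$ in $L^1$, and at every $\tau$ such that $u_k(\tau)\to u(\tau)$. In particular, $X_{0,\cdot}(\bar x)$ is the only limit solution of \eqref{E}-\eqref{IC}.
\end{theorem}

\begin{proof}
In this proof, constants in pathwise estimates may depend on a bound for the inputs. Let $Y_{s,t}$ be the flow of $\dot y=f(t,y)$.

\emph{Step 1: a local estimate.} Let $x_w$ be a Carath\'eodory solution for an absolutely continuous input $w$. Fix $z\in\R^m$ and put $\zeta(r):=\Phi_{z-w(r)}(x_w(r))$. This map is absolutely continuous. By commutativity, for a.e.\ $r$,
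$$\zeta(r+h)=\Phi_{z-w(r)}\big(x_w(r)+hf(r,x_w(r))+o(h)\big).$$
The map $\Phi_{z-w(r)}-\mathrm{id}$ has supremum and Lipschitz constant at most $C|z-w(r)|$. Hence $|\dot\zeta-f(r,\zeta)|\le C|w(r)-z|$, and so
\begin{equation}\label{zeta}
|\zeta(t)-Y_{s,t}(\zeta(s))|\le C\int_s^t|w(r)-z|\,dr .
\end{equation}

Taking $z=0$, we see that the maps $\zeta_k:=\Phi_{-u_k}(x_k)$ are equi-Lipschitz, with $\zeta_k(0)=\bar x$. Let $\zeta_\infty$ be a uniform limit of a subsequence, and set $y(t):=\Phi_{u(t)}(\zeta_\infty(t))$. Since $x_k=\Phi_{u_k}(\zeta_k)$, it suffices to show that every such $y$ equals $X_{0,\cdot}(\bar x)$.

Put $d(s,t):=\int_s^t|u(r)-u(s)|\,dr$. Passing to the limit in \eqref{zeta} with $z=u(s)$ gives
$$|y(t)-\Phi_{u(t)-u(s)}(Y_{s,t}(y(s)))|\le C\,d(s,t).$$
Call $s$ dyadic if $s/T$ is a dyadic rational. Almost surely, for all dyadic $s$ and rational $y'$, the path $X_{s,\cdot}(y')$ is a simple limit solution. The approximating inputs constructed in Section \ref{proofmain} are bounded by $\sup|u|+2$. So \eqref{zeta} also gives
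$$|X_{s,t}(y')-\Phi_{u(t)-u(s)}(Y_{s,t}(y'))|\le C\,d(s,t),$$
and this extends to all $y'$ by continuity. Consequently
\begin{equation}\label{localcomm}
|y(t)-X_{s,t}(y(s))|\le C\,d(s,t)\qquad\text{for dyadic $s$ and }t\ge s.
\end{equation}

\emph{Step 2: summation.} By uniqueness (Lemma \ref{comparison}) and continuity, almost surely $X_{s,t}=X_{s',t}\circ X_{s,s'}$ for all dyadic $s\le s'$ and all $t\ge s'$. Let $t_j=j2^{-k}T$, and fix a ball $\BB$ centered at $0$ with integer radius. Let $H_k$ be one plus the supremum of the $\frac56$-H\"older seminorms on $\BB$ of the maps $X_{t_j,t}$, over all $j$ and $t\ge t_j$. Let $S_k:=\sum_jd(t_j,t_{j+1})^{5/6}$.

Theorem \ref{main}(iv) gives $\E H_k^{16}\le C2^k$. Since $\E\,d(s,t)\le C(t-s)^{3/2}$, we have $\E S_k\le C2^{-k/4}$. Therefore $\sum_k\E(H_kS_k)^{1/2}<\infty$. Almost surely, $H_kS_k\to0$ for all these balls.

Fix such a path of $u$, a map $y$ as above and a time $\tau$. Put $s_j:=\min\{t_j,\tau\}$ and $X_{\tau,\tau}:=\mathrm{id}$. Then
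$$y(\tau)-X_{0,\tau}(\bar x)=\sum_j\Big(X_{s_{j+1},\tau}\big(y(s_{j+1})\big)-X_{s_{j+1},\tau}\big(X_{s_j,s_{j+1}}(y(s_j))\big)\Big).$$
By \eqref{localcomm}, all the arguments lie in one ball independent of $k$, and the sum has norm at most $CH_kS_k$. Hence $y(\tau)=X_{0,\tau}(\bar x)$.
\end{proof}

\section{The noncommutative case with BV inputs}\label{secBV}

Throughout this section the assumptions of Theorem \ref{main} hold. For $\delta\in]0,1]$, let $f^\delta,g^\delta_\alpha$ be standard mollifications in $x$ at scale $\delta$. They satisfy the same bounds as $f,g_\alpha$, and
$$|f^\delta-f|+|g^\delta-g|\le C\delta,\qquad|D^2g^\delta|\le C/\delta.$$
We denote by $\Phi_z^\delta,\sigma^\delta,\rho^\delta$ the corresponding maps. The graph completion solutions for the data $f^\delta,g^\delta,u^\eps$ form a flow of smooth diffeomorphisms $X^{\delta,\eps}_{s,t}$, and $X^{\delta,\eps}_{s,t}$ is independent of $\F_s$.

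\begin{proposition}\label{sobolev}
One can choose $\eps(\delta)\in]0,\delta]$ so that $X^\delta:=X^{\delta,\eps(\delta)}$ has the following property. For each integer $p>n$ there is $C$ such that
\begin{equation}\label{W1p}
\E\int_\BB|DX^\delta_{s,t}(y)|^p\,dy\le C
\end{equation}
for all $\delta$, all $s\le t$ and all unit balls $\BB$. Moreover, for all $y,y'\in\R^n$,
\begin{equation}\label{morrey}
\|X^\delta_{s,t}(y)-X^\delta_{s,t}(y')\|_p\le C\big(|y-y'|^{1-n/p}+|y-y'|\big).
\end{equation}
\end{proposition}

\subsection{The jumps along one line}

Fix $p$ and let $\mathcal H:=L^2(\R^n;(\mathbb C^n)^{\otimes2p})$, with norm $\|\cdot\|$. A smooth bi-Lipschitz diffeomorphism $\Psi$ acts on $\mathcal H$ by pull-back:
$$(\Psi^*\phi)(x):=(D\Psi(x)^\top)^{\otimes2p}\phi(\Psi(x)),\qquad(\Psi_2\circ\Psi_1)^*=\Psi_1^*\Psi_2^* .$$
For a vector field $G$, let $B[G]$ be the operator of multiplication by the matrix
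$$\sum_{j=1}^{2p}I^{\otimes(j-1)}\otimes DG^\top\otimes I^{\otimes(2p-j)}-\tfrac12\dv G .$$
It is linear in $G$, and $\|B[G]\|\le C\,\Lip(G)$. The pull-back along the flow of $G$ is generated by
\begin{equation}\label{lie}
\mathcal L_G=\big(G\cdot\nabla+\tfrac12\dv G\big)+B[G],
\end{equation}
and the operator in parentheses is skew-symmetric on $H^1$.

\begin{lemma}\label{keylemma}
Let $|\theta|=1$, $B:=B[\theta\cdot g^\delta]$ and $\Psi_r:=\Phi^\delta_{r\theta}$. Let $\mu$ be a finite measure on $\{\eps<|r|\le1\}$, and set
$$K^\delta(\mu):=\sum_{k\ge1}\kappa_k(\mu)\min\{2^{-k\gamma},\delta^{-1}2^{-k}\}.$$
Then, for all $\phi\in\mathcal H$,
$$\int\re\big\langle(\Psi_r^*-I-rB)\phi,\phi\big\rangle\,\mu(dr)\le C\big(1+K^\delta(\mu)^2\big)\|\phi\|^2 .$$
The constant depends only on $n,m,p$, the $\Lip^{1+\gamma}$ bounds of $g$, and an upper bound for $\int r^2\mu(dr)$.
\end{lemma}

\begin{proof}
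Let $\|\phi\|=1$. The operators $U_r\phi:=(\det D\Psi_r)^{1/2}\,\phi\circ\Psi_r$ form a strongly continuous unitary group. Write $U_r=\int e^{i\xi r}\Pi(d\xi)$ by Stone's theorem, and set
\begin{equation}\label{energy}
\cE:=\frac12\int\|U_r\phi-\phi\|^2\mu(dr)=\int A(\xi)\,\langle\Pi(d\xi)\phi,\phi\rangle .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\int|r|\,\|U_r\phi-\phi\|\,\mu(dr)\le C\sqrt\cE .
\end{equation}

\emph{Step 1: reduction to a scalar function.} The operator $B_s:=U_sBU_{-s}$ is multiplication by $B\circ\Psi_s$. Since $|\Psi_s(x)-x|\le C|s|$,
\begin{equation}\label{Bs}
\|B_s-B\|\le C\min\{|s|^\gamma,\delta^{-1}|s|\}.
\end{equation}
The function $F(s):=\re\langle B_s\phi,\phi\rangle=\re\langle BU_{-s}\phi,U_{-s}\phi\rangle$ is bounded and Lipschitz, and
\begin{equation}\label{period}
\sup_s|F(s+r)-F(s)|\le C\|U_r\phi-\phi\| .
\end{equation}
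We have $\Psi_r^*=M_rU_r$, where $M_r$ is multiplication by $(\det D\Psi_r)^{-1/2}(D\Psi_r^\top)^{\otimes2p}$. The variational equation gives $\partial_rM_r=M_rB_r$ and $M_0=I$. So $M_r=I+\int_0^rB_s\,ds+O(r^2)$ in operator norm. Writing
$$\Psi_r^*-I=(U_r-I)+(M_r-I)(U_r-I)+(M_r-I)$$
and using \eqref{CS}, we obtain
\begin{equation}\label{step1}
\int\re\big\langle(\Psi_r^*-I-rB)\phi,\phi\big\rangle\,\mu(dr)\le-\cE+C\sqrt\cE+C+J,
\end{equation}
where
$$J:=\int\Big(\int_0^rF(s)\,ds-rF(0)\Big)\mu(dr).$$

\emph{Step 2: replacing the average over a jump by a smooth average.} Fix an even $\chi\in C_c^\infty(]-2,2[)$ with $\chi=1$ on $[-1,1]$. Let $h$ be the Schwartz function with $\int h(s)e^{i\xi s}ds=\chi(\xi)$. Set $h_j(s):=2^jh(2^js)$ and $F_j:=\int h_jF$. Then $F_j\to F(0)$.

Given $r$, let $j=j(r)\ge0$ be defined by $2^{-j-1}<|r|\le2^{-j}$, and put
$$\Gamma(\tau):=\frac1{i\tau}-\frac{\chi(\tau/(2^jr))}{e^{i\tau}-1}.$$
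The cutoff equals one for $|\tau|\le1/2$, so the poles at the origin cancel. It vanishes for $|\tau|\ge2$, where the second term is read as zero, so there are no other poles. Thus $\Gamma$ is bounded in $H^1(\R)$ uniformly in $r$. It follows that $\Gamma(\tau)=\int\check\Gamma(s)e^{i\tau s}ds$ with $\|\check\Gamma\|_{L^1}\le C$. Moreover,
$$\frac1r\int_0^rF(s)\,ds-F_j=\int\check\Gamma(s)\big(F(rs+r)-F(rs)\big)\,ds .$$
Indeed, each side is the integral of $F$ against a finite measure, and the two sides agree when $F(s)=e^{i\xi s}$. By \eqref{period} and \eqref{CS},
$$\Big|J+\int r\,\big(F(0)-F_{j(r)}\big)\,\mu(dr)\Big|\le C\sqrt\cE .$$
Now $F(0)-F_j=\sum_{k>j}(F_k-F_{k-1})$, and $k>j(r)$ means $|r|>2^{-k}$. Hence
\begin{equation}\label{step2}
|J|\le C\sqrt\cE+\sum_{k\ge1}|c_k|\,|F_k-F_{k-1}| .
\end{equation}

\emph{Step 3: the dyadic pieces.} We have $F_k-F_{k-1}=\re\langle B^k\phi,\phi\rangle$, where
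$$B^k:=\int(h_k-h_{k-1})(s)\,B_s\,ds .$$
The kernel has mean zero, so \eqref{Bs} gives $\|B^k\|\le C\min\{2^{-k\gamma},\delta^{-1}2^{-k}\}$. Its Fourier transform vanishes outside the set $\{2^{k-1}\le|\xi|\le2^{k+1}\}$.

Let $\Sigma:=\{\xi:4A(\xi)<A_k\}$ and $\phi':=\Pi(\Sigma)\phi$. We claim that
\begin{equation}\label{vanish}
\langle B^k\phi',\phi'\rangle=\int(h_k-h_{k-1})(s)\,\langle BU_{-s}\phi',U_{-s}\phi'\rangle\,ds=0 .
\end{equation}
Since $A(\xi)=\frac12\int|e^{i\xi r}-1|^2\mu(dr)$, for $\xi,\xi'\in\Sigma$ we have
$$A(\xi'-\xi)\le2A(\xi)+2A(\xi')<A_k.$$
So the Fourier transform of the kernel vanishes at $\xi'-\xi$. If $B$ is replaced by a rank-one operator, the inner product under the integral in \eqref{vanish} takes the form $\iint e^{is(\xi'-\xi)}\pi(d\xi)\pi'(d\xi')$, with finite complex measures $\pi,\pi'$ carried by $\Sigma$. The integral is then zero by Fubini's theorem. As $\mathcal H$ is separable, $B$ is the strong limit of a bounded sequence of finite-rank operators. Dominated convergence proves \eqref{vanish}.

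By \eqref{energy}, $(1+A_k)\|\phi-\phi'\|^2\le1+4\cE$. Together with \eqref{vanish}, this yields
$$|F_k-F_{k-1}|\le2\|B^k\|\,\|\phi-\phi'\|\le C\min\{2^{-k\gamma},\delta^{-1}2^{-k}\}\sqrt{\frac{1+\cE}{1+A_k}} .$$
Insert this into \eqref{step2}. The right-hand side of \eqref{step1} is then at most
$$-\cE+C\big(1+K^\delta(\mu)\big)\sqrt{1+\cE}\le C\big(1+K^\delta(\mu)^2\big).\qedhere$$
\end{proof}

\subsection{Proof of Proposition \ref{sobolev}}

\emph{Step 1: choice of the truncation.} Truncation decreases $A$, so it may increase the $\kappa_k$. This is why the fields are mollified first. Let $\mu_\theta^\eps$ be the restriction of $\mu_\theta$ to $\{|r|>\eps\}$. For each $k$ we have $\kappa_k(\mu_\theta^\eps)\to\kappa_k(\mu_\theta)$ as $\eps\to0$. Moreover,
$$\sum_k2^{-k}\sup_\eps\kappa_k(\mu^\eps_\theta)\le\sum_k2^{-k}\int_{|r|>2^{-k}}|r|\,\mu_\theta(dr)\le2\int r^2\mu_\theta(dr)\le C .$$
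So, for fixed $\delta$, the numbers $K^\delta(\mu^\eps_\theta)$ are bounded by $C/\delta$ and converge to a limit not exceeding $K_\gamma(\mu_\theta)$. By dominated convergence we can fix $\eps=\eps(\delta)\le\delta$ such that
\begin{equation}\label{choice}
\int K^\delta(\mu_\theta^\eps)^2\Lambda(d\theta)\le1+\int K_\gamma(\mu_\theta)^2\Lambda(d\theta).
\end{equation}

\emph{Step 2: the energy estimate.} Fix $t$ and $\phi\in H^1$, and set $w(s):=\E\,(X^\delta_{s,t})^*\phi$. Let $Z_{s,r}$ be the flow of $V_s:=f^\delta(s,\cdot)+b^\eps\cdot g^\delta$, and let
$$\mathcal J:=\int_{|z|>\eps}\big((\Phi^\delta_z)^*-I\big)\,\nu(dz).$$
For fixed $\delta$, the operators $Z_{s,r}^*$ and $(\Phi^\delta_z)^*$ are uniformly bounded on $H^1$, and the number of jumps of $u^\eps$ is a Poisson variable. Hence $w$ is bounded in $H^1$. Conditioning on the first jump after $s$ gives a renewal equation, which is equivalent to
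$$w(s)=Z_{s,t}^*\phi+\int_s^tZ_{s,r}^*\,\mathcal Jw(r)\,dr .$$
So $w$ is Lipschitz with values in $\mathcal H$, and $-\dot w=\mathcal L_{V_s}w+\mathcal Jw$ for a.e.\ $s$. By \eqref{lie} and the definition of $b^\eps$,
\begin{align*}
-\frac12\frac d{ds}\|w\|^2={}&\re\big\langle B[f^\delta+b\cdot g^\delta]w,w\big\rangle\\
&+\iint\re\big\langle\big((\Phi^\delta_{r\theta})^*-I-rB[\theta\cdot g^\delta]\big)w,w\big\rangle\,\mu^\eps_\theta(dr)\,\Lambda(d\theta).
\end{align*}
By Lemma \ref{keylemma} and \eqref{choice}, the right-hand side is at most $C\|w\|^2$, with $C$ independent of $\delta$. Gronwall's lemma and density give
\begin{equation}\label{L2}
\big\|\E\,(X^\delta_{s,t})^*\phi\big\|\le C\|\phi\|\qquad\text{for all }\phi\in\mathcal H .
\end{equation}

\emph{Step 3: moments of the derivative.} Let $\mathbf e:=(\sum_ie_i\otimes e_i)^{\otimes p}$. For a real matrix $P$ one has $\langle(P^\top)^{\otimes2p}\mathbf e,\mathbf e\rangle=|P|^{2p}$, where $|P|$ is the Hilbert--Schmidt norm. Write $X=X^\delta_{s,t}$. Apply \eqref{L2} to $\phi=\mathbf 1_Q\mathbf e$, with $Q$ a unit cube, and pair the result with $\mathbf 1_\BB\mathbf e$. This gives
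$$\E\int_\BB|DX(y)|^{2p}\,\mathbf 1_Q(X(y))\,dy\le C .$$
By the Cauchy--Schwarz inequality,
$$\E\int_\BB|DX(y)|^{p}\,\mathbf 1_Q(X(y))\,dy\le C\sup_{y\in\BB}\PP(X(y)\in Q)^{1/2}.$$
The truncated form of \eqref{ito}, together with \eqref{basic} and \eqref{kunita}, bounds every moment of $X(y)-y$ uniformly in $\delta,s,t,y$. So the right-hand sides have a uniformly bounded sum over the cubes of the integer lattice. This proves \eqref{W1p}. Morrey's inequality gives \eqref{morrey} for $|y-y'|\le1$, and the triangle inequality gives it in general.\qed

\section{Proofs of Theorems \ref{main}, \ref{critical} and \ref{nonunique}}\label{secproofs}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

We first check that $R$ is bounded and $\lambda$-H\"older for some $\lambda\in]0,1]$. If $\gamma>0$, this holds with $\lambda=\gamma$, because
$$\rho(x,z)=\int_0^1(1-s)\sum_{\alpha,\alpha'}z_\alpha z_{\alpha'}\,(Dg_\alpha\,g_{\alpha'})(\Phi_{sz}(x))\,ds .$$
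If $\gamma=0$, choose $\lambda\in]0,1]$ with $2-\lambda>\beta$. Then \eqref{basic} gives
$$|\rho(x,z)-\rho(x',z)|\le C\min\{|z|^2,|z||x-x'|\}\le C|z|^{2-\lambda}|x-x'|^\lambda ,$$
and the claim follows by integration.

An adapted c\`adl\`ag process $y$ on $[s,T]$ will be called an \emph{$\eta$-solution} if its defect
$$e(t):=y(t)-y(s)-\int_s^t\big(f_0(r,y(r))+R(y(r))\big)dr-\int_s^t\!\!\int\sigma(y(r-),z)\,\tilde N(dr,dz)$$
satisfies $\|\sup_t|e(t)|\|_2\le\eta$. Its restriction to a subinterval is a $2\eta$-solution. For two $\eta$-solutions, \eqref{basic}, \eqref{kunita} and Gronwall's lemma give
\begin{equation}\label{gronwall}
\Big\|\sup_{[s,t]}|y-y'|\Big\|_2\le C\Big(\|y(s)-y'(s)\|_2+\eta+\int_s^t\|R(y)-R(y')\|_2\,dr\Big).
\end{equation}
When $\eta=0$, the same holds in $L^p$ for every $p\ge2$.

Set $\varpi(\eps):=(\int_{|z|\le\eps}|z|^2\nu(dz))^{1/2}$. By \eqref{basic} and Doob's inequality, $x^\eps$ is a $C\varpi(\eps)$-solution. We also have
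$$|\sigma^\delta-\sigma|\le C\delta|z|,\qquad|\rho^\delta-\rho|\le C\min\{|z|^2,\delta|z|\}.$$
Hence $X^\delta_{s,\cdot}(y)$ is an $\eta_\delta$-solution for every $s$ and every $\F_s$-measurable $y$, where $\eta_\delta\to0$ does not depend on $s$ or $y$.

\begin{lemma}\label{comparison}
Let $0<\eta\le1$, and let $y,y'$ be $\eta$-solutions on $[s,T]$ with $y(s)=y'(s)$. Then $\|\sup_{[s,T]}|y-y'|\|_2\le C\eta^c$.
\end{lemma}

\begin{proof}
Consider first two $2\eta$-solutions with the same initial value, on an interval of length at most $h\le T$. Since $R$ is bounded, \eqref{gronwall} bounds their distance by $C(\eta+h)$. Inserting this again in \eqref{gronwall} improves the bound to
\begin{equation}\label{local}
C\big(\eta+h(\eta+h)^\lambda\big)\le C(\eta+h^{1+\lambda}).
\end{equation}

Choose $\delta$ with $\eta_\delta\le\eta$. Choose $p$ so large that $q:=1-n/p>1/(1+\lambda)$. Given $t$, divide $[s,t]$ by points $t_j$ into $\lceil\eta^{-1/(1+\lambda)}\rceil$ equal parts. Then
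$$y(t)-X^\delta_{s,t}(y(s))=\sum_j\Big(X^\delta_{t_{j+1},t}\big(y(t_{j+1})\big)-X^\delta_{t_{j+1},t}\big(X^\delta_{t_j,t_{j+1}}(y(t_j))\big)\Big).$$
The two arguments in the $j$-th term are $\F_{t_{j+1}}$-measurable. By \eqref{local}, their $L^2$ distance is at most $C\eta$. The map $X^\delta_{t_{j+1},t}$ is independent of $\F_{t_{j+1}}$. So \eqref{morrey} and Jensen's inequality bound the $L^2$ norm of each term by $C\eta^q$.

The same applies to $y'$. Therefore
$$\sup_t\|y(t)-y'(t)\|_2\le C\eta^{\,q-1/(1+\lambda)}.$$
One more use of \eqref{gronwall} moves the supremum inside the norm, with the exponent multiplied by $\lambda$.
\end{proof}

\emph{Proof of (i) and (ii).} A canonical solution is an $\eta$-solution for every $\eta$, so Lemma \ref{comparison} gives uniqueness. The lemma also shows that $(x^\eps)$ is Cauchy for the norm $\|\sup_t|\cdot|\|_2$ as $\eps\to0$. The limit $x$ is c\`adl\`ag and adapted to the augmented filtration of $u$. Its defect vanishes, by \eqref{basic}, \eqref{kunita} and the H\"older continuity of $R$. Applying the lemma to $x$ and $x^\eps$ gives the rate.

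\emph{Proof of (iii).} Choose $\eps_k\to0$ so that, almost surely, $(x^{\eps_k},u^{\eps_k})\to(x,u)$ uniformly. Fix such a path. The input $u^{\eps_k}$ has finitely many jump times $\tau_j\in]0,T]$. For small $h$, let $u_{k,h}$ be the absolutely continuous input obtained by spreading each jump at constant speed over $[\tau_j-h,\tau_j]$. Let $x_{k,h}$ be its Carath\'eodory solution.

After $[\tau_j-h,\tau_j]$ is rescaled to unit length, the equation there reads $x'=\Delta u(\tau_j)\cdot g(x)+O(h)$. So, for fixed $k$ and $h\to0$, the distance between $(x_{k,h},u_{k,h})$ and $(x^{\eps_k},u^{\eps_k})$ is uniformly $o(1)$ outside the intervals $]\tau_j-h,\tau_j[$. On the $j$-th interval it is at most $C|\Delta u(\tau_j)|+o(1)$. Hence, for a small enough $h=h_k\le1/k$ and all $t$,
$$|(x_{k,h_k},u_{k,h_k})(t)-(x^{\eps_k},u^{\eps_k})(t)|\le\frac1k+C\sup_{t<\tau<t+1/k}|\Delta u(\tau)| .$$
The right-hand side tends to zero, because $u$ is right-continuous. The sequence $(x_{k,h_k},u_{k,h_k})$ is therefore bounded and converges to $(x,u)$ at every time, hence also in $L^1$. For large $k$ its inputs are bounded by $\sup|u|+2$. The arguments for (i)--(iii) apply equally from any initial time.

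\emph{Proof of (iv).} By Lemma \ref{comparison}, $X^\delta_{s,t}(y)\to X_{s,t}(y)$ in $L^2$. Let $d:=|y-y'|\le1$. From \eqref{morrey} and Fatou's lemma,
$$\E|X_{s,t}(y)-X_{s,t}(y')|^p\le Cd^{p-n}.$$
Cover $[s,T]$ by at most $1+T/d$ intervals of length at most $d$. On each of them apply the $L^p$ form of \eqref{gronwall}, using that $R$ is bounded. Summing over the intervals gives
$$\E\sup_{t\in[s,T]}|X_{s,t}(y)-X_{s,t}(y')|^p\le Cd^{p-n-1},$$
uniformly in $s$. Since $p$ is arbitrarily large, Kolmogorov's continuity criterion yields (iv).\qed

\subsection{Proof of Theorem \ref{critical}}

Let $b\in\R$ and $\mu$ be the drift and the L\'evy measure of one component, as in \eqref{psi}.

\emph{Proof of (i).} Take $\Lambda=\sum_\alpha\delta_{e_\alpha}$ and $\mu_\theta=\mu$. It suffices to show that $K_\gamma(\mu)<\infty$. Choose $\xi\in[2^{k-1},2^{k+1}]$ with $A(\xi)=A_k$. By \eqref{psi},
$$\frac{\im\psi(\xi)}\xi+b-c_k=\int_{|r|\le2^{-k}}\Big(r-\frac{\sin\xi r}\xi\Big)\mu(dr)-\int_{|r|>2^{-k}}\frac{\sin\xi r}\xi\,\mu(dr).$$
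In the first integral $|\xi r|\le2$, and in the second $1/\xi\le2|r|$. So both integrands are bounded by $C|r|\,|e^{i\xi r}-1|$. By the Cauchy--Schwarz inequality, the right-hand side has modulus at most $C\sqrt{A_k}$. For $\gamma_*<\gamma'<\gamma$ it follows that
$$\kappa_k(\mu)\le C+\frac{|\psi(\xi)|}{\xi\sqrt{1+A(\xi)}}\le C2^{k\gamma'}.$$
Thus $K_\gamma(\mu)<\infty$, and Theorem \ref{main} applies.

\emph{Proof of (ii).} Fix $\gamma<\gamma'<\gamma_*$. Choose $\xi_k\ge1$ with $\xi_{k+1}\ge4\xi_k$ and
\begin{equation}\label{resonant}
|\psi(\xi_k)|\ge\xi_k^{1+\gamma'}\sqrt{1+A(\xi_k)} .
\end{equation}
On $\R^2$ let $g_1=(1,G)$, $g_2=(-1,0)$ and $g_\alpha=0$ for $\alpha\ge3$, where
$$G(x_1,x_2):=\sum_k\xi_k^{-1-\gamma}\cos(\xi_kx_1)\,\vartheta(\xi_kx_2-4).$$
The $k$-th term is supported in the strip $2<\xi_kx_2<6$, and these strips are disjoint. Its gradient is $O(\xi_k^{-\gamma})$ and its Hessian is $O(\xi_k^{1-\gamma})$. Hence $g_1\in\Lip^{1+\gamma}$.

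In the $k$-th strip, set $\xi=\xi_k$ and $y=\xi x_2-4$. The system becomes that of Example \ref{example}, with $a\equiv\xi^{-\gamma}$. The solution \eqref{exy} and its bridging arcs stay away from the boundary of the strip, and the fields are smooth there. By localization, it is the only canonical solution from its initial point.

We now bound $I(T)$ from below. Put $S:=\xi(u_1-u_2)$ and $A:=A(\xi)$, so that $\E e^{\pm iS(t)}=e^{-2At}$. Let $\Theta$ be uniform on $[0,2\pi]$ and independent of $u$, and set
$$W:=\int_0^T\cos(\Theta+S(t))\,dt .$$
The law of $W$ is symmetric, and
$$\E W^2=\frac12\int_0^T\!\!\int_0^Te^{-2A|t-t'|}\,dt\,dt'\ge\frac c{1+A}.$$
For the fourth moment, order the times as $t_1<t_2<t_3<t_4$ and expand the cosines into exponentials. Averaging over $\Theta$ leaves only the terms $\E\exp(i\sum_j\epsilon_jS(t_j))$ with $\epsilon_j=\pm1$ and $\sum_j\epsilon_j=0$. In such a term the increments of $S$ over $[t_1,t_2]$ and $[t_3,t_4]$ have coefficients $\pm1$. By independence of the increments,
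$$\E W^4\le C\int_{0<t_1<\dots<t_4<T}e^{-2A(t_2-t_1)}e^{-2A(t_4-t_3)}\,dt\le\frac C{(1+A)^2}.$$
The Paley--Zygmund inequality and symmetry give $\PP(W\ge c/\sqrt{1+A})\ge c$. So the same bound holds for some deterministic value of $\Theta$.

Choose $\bar x_1\in[0,2\pi/\xi]$ such that $\xi\bar x_1+\arg(i\psi(\xi))$ equals this value modulo $2\pi$. Then \eqref{exI} reads $I(T)=M(T)+\xi^{-1}|\psi(\xi)|W$. Since $M(T)$ is bounded in $L^2$, \eqref{resonant} provides $c_0>0$ such that
$$\PP\big(I(T)\ge c_0\xi^{\gamma'}\big)\ge c_0\qquad\text{for all large }k.$$
Take
$$y_k:=(\bar x_1,4/\xi),\qquad y_k':=y_k+\big(0,\ \xi^{-1}\exp(-c_0\xi^{\gamma'-\gamma})\big).$$
By \eqref{exy}, the first solution has $y\equiv0$, while the second has $y(T)\ge1$ on the event above. On that event their distance at time $T$ is at least $1/\xi$. Fix $L>1/(\gamma'-\gamma)$. Then $1/\xi\ge|\log|y_k-y_k'||^{-L}$ for large $k$. Discarding finitely many indices ends the proof.\qed

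\subsection{Proof of Theorem \ref{nonunique}}

\emph{The input.} Fix an integer $\ell$ with $\ell(2-\beta)\ge6$. Set
$$r_k:=2^{-\ell^k},\qquad\xi_k:=\frac{2\pi}{r_k},\qquad d_k:=\sum_{j=1}^kr_j^{1-\beta},\qquad\mu:=\sum_{k\ge1}r_k^{-\beta}\delta_{-r_k}.$$
Let $u_1,u_2$ be independent, with L\'evy measure $\mu$ and $b=0$. Their index is $\beta$, and $d_k$ is comparable to $r_k^{1-\beta}$.

For $j\le k$ we have $\xi_kr_j\in2\pi\mathbb Z$, while $\sum_{j>k}r_j^{2-\beta}\le Cr_k^6$. By \eqref{psi},
\begin{equation}\label{lacunary}
A(\xi_k)\le Cr_k^4,\qquad\frac{i\psi(\xi_k)}{\xi_k}=d_k+O(r_k^5).
\end{equation}
Hence $\gamma_*\ge\beta-1$. Equality holds, since $|\psi(\xi)|\le C\xi^p$ for $\xi\ge1$ and $\beta<p\le2$.

Let $x_1:=u_1-u_2$, and let $I_k$ be the process \eqref{exI} for $\xi=\xi_k$. By \eqref{lacunary},
$$\E|e^{i\xi_kx_1(t)}-1|^2=2\big(1-e^{-2A(\xi_k)t}\big)\le Cr_k^4.$$
Therefore
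\begin{equation}\label{Ik}
I_k(t)=d_kt+M_k(t)+\int_0^te_k(s)\,ds,\qquad\|M_k(T)\|_2+\sup_s\|e_k(s)\|_2\le C,
\end{equation}
where $M_k$ is a martingale and $e_k$ is adapted.

\emph{The fields.} Let $t_k:=2^{-k}T$. Let $a_k\ge0$ be a multiple of a fixed smooth bump, rescaled to be supported in $]t_{k+1},t_k[$ and normalized by
$$d_k\int a_k\,dt=2\log(r_k/r_{k+1}).$$
For $j=0,1,2$ and every $\gamma<\beta-1$,
\begin{equation}\label{ak}
\sup|a_k^{(j)}|\le C2^{kj}(2\ell)^kr_k^{\beta-1}\le C_\gamma\,r_k^{\gamma-j}.
\end{equation}
On $\R^3$ let $f=(0,0,1)$, $g_1=(1,G,0)$ and $g_2=(-1,0,0)$, where
$$G(x):=\sum_ka_k(x_3)\cos(\xi_kx_1)\,r_k\,\vartheta(x_2/r_k).$$
The terms have disjoint supports. By \eqref{ak}, their gradients are $O(r_k^\gamma)$ and their Hessians are $O(r_k^{\gamma-1})$. So $g_1\in\Lip^{1+\gamma}$ for every $\gamma\in[0,\beta-1[$. Since $G$ vanishes on $\{x_2=0\}$, the process $(x_1(t),0,t)$ is a canonical solution from the origin.

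\emph{A second solution.} Let $D$ be the nondecreasing function on $]0,T]$ with $\dot D=\sum_kd_ka_k$ and $D(t_k)=2\log r_k$. Set
$$Z(t):=\sum_k\int_0^ta_k\,(dM_k+e_k\,ds),\qquad L:=D+Z .$$
By \eqref{Ik}, \eqref{ak} and Doob's inequality, the series converges uniformly almost surely. On $[t_{k+1},t_k]$ we have $dL=a_k\,dI_k$. So, by \eqref{exy}, an adapted process $(x_1(t),x_2(t),t)$ solves the equation on this interval provided that
\begin{equation}\label{recursion}
x_2(t)=r_k\,\Xi_{L(t)-L(t_{k+1})}\big(x_2(t_{k+1})/r_k\big),\qquad t\in[t_{k+1},t_k].
\end{equation}

Define $x_2^j$ on $[t_j,T]$ by starting from $x_2^j(t_j)=e^{L(t_j)}$, applying \eqref{recursion} successively, and keeping it constant on $[t_1,T]$. It is positive and adapted to the augmented filtration of $u$.

For all $k$ larger than some random index,
$$e^{L(t)}\le r_k^2\,e^{\sup Z}\le r_k\qquad\text{on }[t_{k+1},t_k].$$
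For these $k$ the function $e^L$ itself satisfies \eqref{recursion}, because $\vartheta(y)=y$ on $[0,1]$. Hence, almost surely, the $x_2^j$ with $j$ large are restrictions of a single path $x_2$ on $]0,T]$. The process $x_2$ is adapted and positive, and it satisfies \eqref{recursion} for every $k$. It equals $e^L$ near $t=0$, so $x_2(0+)=0$.

Set $x_2(0)=0$. Then $(x_1(t),x_2(t),t)$ satisfies the integral equation \eqref{ito} started at any $t_j$. Letting $j\to\infty$ and using \eqref{basic}, we see that it is a canonical solution from the origin. Its second component is almost surely positive at time $T$, so its law differs from that of the first solution.\qed

\section{Further developments}\label{secend}

\subsection{At and below the threshold}
For $\gamma<\gamma_*$ we have proved loss of H\"older dependence for every input covered by Theorem \ref{critical}, but loss of uniqueness only for particular inputs. The construction for Theorem \ref{nonunique} passes a perturbation from each resonant scale to the next. An exact criterion for uniqueness alone may therefore involve the spacing of these scales. At $\gamma=\gamma_*$ we have only the sufficient condition (NR$_\gamma$). Lipschitz fields with inputs of index two are not covered.

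\subsection{Other L\'evy measures}
Hypothesis (NR$_\gamma$) treats each line through the origin separately. We have shown that it gives the correct exponent for two or more independent identically distributed components. We do not claim this for a single input, or for dependent components, where jumps in different directions may help one another to destroy a resonance.

\subsection{Adapted ordinary controls}
The energy estimate of Section \ref{secBV} and the proof of Lemma \ref{comparison} both use that the flow has independent increments. They allow deterministic measurable controls, and any feedback that leaves the drift Lipschitz. They do not allow a general adapted $v$, which could react to the phase of the input. The critical regularity for such controls remains to be determined.

\end{document}
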